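\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\Ch}{\operatorname{Ch}}

\title{Matching with Laminar Quotas and Soft Targets:\\ A Short Proof via Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonczarowski, Kovalio, Nisan, and Romm study institutions that admit candidates
greedily, subject to maximum quotas, favoring those who count toward the most
unmet minimum targets. They prove that deferred acceptance is then stable and
strategyproof for the candidates, provided that each institution's populations
are laminar and that those with minimum targets form disjoint chains. We give a
short elementary proof, which assumes laminarity but not the condition on
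chains. Quotas and targets are both encoded as score bonuses, and one induction
on the number of populations yields substitutability and the law of aggregate
demand together.
\end{abstract}

\section{Background}

The Israeli ``Mechinot,'' or Pre-Military Academies (PMAs), are gap-year
programs that care about the makeup of their incoming groups. In the matching
market designed for them by \citet{gknr}, henceforth GKNR, a PMA ranks the
candidates and also names populations of interest, such as the residents of a
region or the graduates of a school. It may give each population a hard maximum
quota and a soft minimum target. This report is converted into a choice
function, and the match is based on the Deferred Acceptance (DA) algorithm of
\citet{gs}.

The main theorem of GKNR, their Theorem~2, guarantees stability and
strategyproofness for one such conversion under two conditions. The first is
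that the populations of each PMA be \emph{laminar}: whenever two of them
intersect, one contains the other. The second is that its populations with
positive minimum targets form pairwise-disjoint chains. Their proof removes one
candidate from the pool and follows, over several pages, the successive points
at which the two runs of the choice procedure disagree.

We instead remove a population. A maximal population treats all of its members
alike, so it has no effect on the order in which they are considered. Once
priorities are written as numerical scores, this observation gives an induction
whose only calculation is two lines of inequalities. The condition on chains
never comes up.

\section{Reading a Preference Report as a Scoring Rule}\label{scores}

Let $\mathcal{C}$ be a finite set of candidates. The \emph{preference report}
of a PMA consists of a strict ranking of $\mathcal{C}$ and a finite list of
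\emph{populations} $P\subseteq\mathcal{C}$, each with a \emph{minimum target}
$\ell_P\in\{0,1,\ldots\}$ and a \emph{maximum quota}
$u_P\in\{0,1,\ldots,\infty\}$.\footnote{Ties in the ranking are broken in
advance. The number of slots is a maximum quota on the population
$\mathcal{C}$, and an unacceptable candidate is a singleton population with
maximum quota $0$. Adding such populations preserves laminarity. A set may
appear in the list more than once.} GKNR consider the following two ways of
choosing from a pool $C\subseteq\mathcal{C}$. Both build a chosen set $S$,
starting from $S=\emptyset$. The target of $P$ is \emph{unmet} while
$|S\cap P|<\ell_P$, and a candidate $c\in C\setminus S$ is \emph{addable} if
$S\cup\{c\}$ respects all maximum quotas.
\begin{itemize}
\item The \emph{two-pass rule} (their Algorithm~1) goes down the ranking of $C$
twice. In the first pass it chooses each candidate who, when reached, is
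addable and belongs to a population with an unmet target. In the second it
chooses each candidate who is addable when reached.
\item The \emph{counting rule} (their Algorithm~2) repeatedly takes the
not-yet-considered candidate in $C$ who belongs to the most populations with
unmet targets, breaking ties by the ranking. It chooses her if she is addable,
and rejects her otherwise.
\end{itemize}

Soft targets on disjoint populations were studied by \citet{hyy} and
\citet{ehyy}. Laminar populations with hard lower and upper quotas were studied
by \citet{huang} and, using matroids, by \citet{fk}. Nested reserves also arise
in Indian affirmative action \citep{sy,at}. In particular, \citet{at} prove
substitutability and the law of aggregate demand for a rule that fills laminar
reserves from the innermost outward. Their rule has no maximum quota other than
the overall capacity, and their proof, like that of GKNR, compares runs on two
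pools that differ in one candidate. Working recursively through a hierarchy of
constraints is a familiar idea as well; see \citet{kk} for hierarchies of
regional caps.

Our analysis begins by putting the ranking, the targets, and the quotas on one
numerical scale. Give the candidates distinct \emph{base scores}
$w(c)\in(0,1)$, higher for those ranked higher. Let $M$ be the number of
populations plus one, and let population $P$ award the $k$th of its members to
be called the \emph{bonus}
\begin{equation}\label{bonus}
b_P(k)=
\begin{cases}
1 & \text{if } k\le\min\{\ell_P,u_P\},\\
0 & \text{if } \ell_P<k\le u_P,\\
-M & \text{if } k>u_P.
\end{cases}
\end{equation}
Each $b_P$ is integer-valued and nonincreasing. For any bonuses with these two
properties, define the \emph{roll call} on a pool $C$ as follows.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
Start with $S=\emptyset$. While $S\ne C$, \emph{call} the candidate
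$c\in C\setminus S$ whose current score
\[
w(c)+\sum_{P\ni c} b_P\bigl(|S\cap P|+1\bigr)
\]
is highest, \emph{record} this score as $s_C(c)$, and add $c$ to $S$.
\end{minipage}}
\end{center}

Everyone is eventually called, even if her score is negative. There are no
ties, since the scores of different candidates have different fractional parts.
Moreover, no score ever rises, so \emph{the recorded scores strictly decrease
in the order of calling}. We write them as $s_C^1>s_C^2>\cdots>s_C^{|C|}$, and
let $N_C(t)$ be the number of them that exceed $t$. As we check in
Appendix~\ref{proofs}, under the bonuses~\eqref{bonus} the counting rule
chooses exactly the candidates whose recorded scores are positive.

\section{Matching Algorithm and Theoretical Guarantees}

There are finitely many PMAs, and each PMA $m$ has a choice function $\Ch_m$.
Every candidate lists her acceptable PMAs in strict order of preference. A
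\emph{matching} $\mu$ places each candidate in at most one PMA, and $\mu(m)$
denotes the set placed in $m$. It is \emph{stable} if candidates are placed
only in PMAs that they list, $\Ch_m(\mu(m))=\mu(m)$ for all $m$, and no
candidate $c$ who prefers some $m$ to her outcome has
$c\in\Ch_m(\mu(m)\cup\{c\})$.

In each round of DA, every candidate applies to the best PMA on her list that
has not rejected her, if there is one, and every PMA rejects those of the
round's applicants whom it does not choose. The applications in the first round
with no rejections form the output. DA is \emph{strategyproof} for the
candidates if, whatever the others submit, no candidate can obtain an outcome
that she prefers by misreporting her list. The following is Theorem~1 of GKNR.

\begin{theorem}\label{twopass}
Suppose that every PMA chooses by the two-pass rule, that its populations are
laminar, and that its populations with positive minimum targets are pairwise
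disjoint. Then DA is strategyproof for the candidates, and its output is stable
with respect to these choice functions.
\end{theorem}

As GKNR observe, the two rules agree under these assumptions, so
Theorem~\ref{twopass} is a special case of the next theorem. This is their
Theorem~2, with the condition on chains omitted. All proofs are in
Appendix~\ref{proofs}.

\begin{theorem}\label{main}
Suppose that every PMA chooses by the counting rule and that its populations
are laminar. Then DA is strategyproof for the candidates, and its output is
stable with respect to these choice functions.
\end{theorem}

Like GKNR, we pass from a single PMA to the market through a standard result. A
choice function $\Ch$ is \emph{substitutable} if
$\Ch(B)\cap A\subseteq\Ch(A)$ whenever $A\subseteq B$. It satisfies the
\emph{law of aggregate demand} if $|\Ch(A)|\le|\Ch(B)|$ whenever
$A\subseteq B$.

\begin{fact}[\citealp{hm,as}]
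If every PMA's choice function is substitutable and satisfies the law of
aggregate demand, then DA outputs a stable matching and is strategyproof for
the candidates.\footnote{Irrelevance of rejected contracts follows from these
two properties; see~\eqref{irc}. For completeness, the appendix ends with the
usual proof of the Fact.}
\end{fact}

The work lies in establishing these two properties. We obtain both from one
lemma: when the pool grows, the score of any given \emph{candidate} can only
fall, while the number of scores above any given \emph{threshold} can only
rise.

\begin{lemma}\label{key}
Suppose that the populations are laminar and that each $b_P$ is integer-valued
and nonincreasing. Then for all pools $A\subseteq B$:
\begin{enumerate}
\item[(a)] $s_A(c)\ge s_B(c)$ for every $c\in A$.
\item[(b)] $N_A(t)\le N_B(t)$ for every real $t$. Equivalently,
$s_A^k\le s_B^k$ for every $k\le|A|$.
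\end{enumerate}
\end{lemma}

At the threshold zero, Part~(a) gives substitutability and Part~(b) gives the
law of aggregate demand. The reason for proving them together is that they
jointly imply that each candidate is called no later from $A$ than from $B$.
Suppose that we now introduce a population containing the whole pool. Its bonus
depends only on one's place in the calling order, so Part~(b) survives. Its
bonus is weakly larger for earlier places, so Part~(a) survives too.

For an example, let candidates $c,d,e,f$ have base scores $0.4,0.3,0.2,0.1$.
Put a maximum quota of $2$ on all four, a minimum target of $2$ on $\{d,e,f\}$,
and a minimum target of $1$ on each of $\{e\}$ and $\{f\}$. The populations
with targets do not form disjoint chains. Here $M=5$, and the roll calls with
and without $e$ are
\[
\begin{array}{l|llll}
B=\{c,d,e,f\} & e\ (2.2) & f\ (2.1) & c\ (-4.6) & d\ (-4.7)\\
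A=\{c,d,f\}   & f\ (2.1) & d\ (1.3) & c\ (-4.6). &
\end{array}
\]
Removing $e$ reverses the order of $c$ and $d$. The lemma spares us from
tracking such changes: Part~(a) compares the two rows by name, and Part~(b)
compares them by column.

Theorem~\ref{main} can also be assembled from discrete convex analysis, which
\citet{kty} apply to matching under constraints. Our scores are the marginal
values of the function
\[
S\ \longmapsto\ \sum_{c\in S}w(c)+\sum_P\sum_{k=1}^{|S\cap P|}b_P(k),
\]
which is \emph{laminar concave}, and this viewpoint is the source of the
encoding~\eqref{bonus}. That route takes three further results: laminar concave
functions satisfy the $\mathrm{M}^\natural$-concave exchange axiom
\citep{murota}; the greedy algorithm maximizes functions satisfying this axiom
\citep[see][]{pl}; and their maximizers, when unique, define substitutable
choice functions that obey the law of aggregate demand \citep{ft,my}. Our
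contribution is therefore the direct proof, more than the removal of the
condition on chains. Lemma~\ref{key} takes the place of all three results. It
uses no exchange property, and it does not need the chosen set to maximize
anything.

\section{Dealing with Other Bonuses}

Lemma~\ref{key} does not depend on the particular values in~\eqref{bonus}.
Hence DA remains stable and strategyproof for the candidates whenever each PMA
has laminar populations, gives them arbitrary nonincreasing integer bonuses,
and chooses the candidates with positive recorded scores. A PMA may, for
instance, weight one target more heavily than another, or let a bonus taper off
gradually.

The proof does use that bonuses from different populations add up. The two-pass
rule in effect caps a candidate's total promotion at one. If its targets are
nested, then an outer target may lift some members of its population while
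doing nothing for those already promoted by an inner target, and so it may
change their order. This is where our induction would break, and indeed
Theorem~3 of GKNR shows that a stable matching need not exist in that case.

\appendix

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{key}]
The two forms of (b) are equivalent because, for $1\le k\le|C|$, we have
$N_C(t)\ge k$ exactly when $s_C^k>t$. We use induction on the number of
populations. If there are none, then $s_C(c)=w(c)$ and both parts are clear.

Otherwise, let $P$ be a population that is maximal under inclusion. By
laminarity, every population is contained in $P$ or disjoint from it. So
calling a member of $P$ changes no score outside $P$, and calling a nonmember
changes no score inside $P$. The roll call on any pool $C$ therefore
interleaves the roll calls on $C\cap P$ and on $C\setminus P$, with the same
recorded scores. In particular, $N_C=N_{C\cap P}+N_{C\setminus P}$. It thus
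suffices to treat the pairs $A\setminus P\subseteq B\setminus P$ and
$A\cap P\subseteq B\cap P$ separately. For the first pair $P$ plays no role,
and the induction hypothesis applies. So we may assume that
$A\subseteq B\subseteq P$.

Write $r$ in place of $s$ for the scores recorded when $P$ is deleted from the
list of populations. By the induction hypothesis, they satisfy (a) and (b). At
the $k$th step, $P$ gives every remaining candidate the same bonus $b_P(k)$.
Hence deleting $P$ does not change the calling order on $A$ or on $B$, and for
every $k\le|A|$,
\[
s_A^k=r_A^k+b_P(k)\ \le\ r_B^k+b_P(k)=s_B^k .
\]
This is (b). For (a), suppose that $c$ is called $i$th from $A$ and $j$th from
$B$. Then
\[
r_B^j=r_B(c)\ \le\ r_A(c)=r_A^i\ \le\ r_B^i .
\]
Recorded scores strictly decrease, so $i\le j$. Since $b_P$ is nonincreasing,
$s_A(c)=r_A(c)+b_P(i)\ge r_B(c)+b_P(j)=s_B(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
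Fix a PMA with choice function $\Ch$, and use the bonuses~\eqref{bonus}. As
long as $S$ respects all maximum quotas, the score of an addable candidate $c$
is $w(c)$ plus the number of her populations with unmet targets, and so is
positive. The score of any other remaining candidate includes a term $-M$, and
so is negative.

In the counting rule, a rejection leaves $S$ unchanged, and a candidate who is
not addable never becomes addable. So the next candidate chosen is always the
addable candidate with the highest score, until no one is addable. The roll
call calls these same candidates, in the same order and with positive scores.
After that, all remaining scores are negative and stay negative. Thus
\[
\Ch(C)=\{c\in C: s_C(c)>0\}.
\]
Now let $A\subseteq B$. If $c\in\Ch(B)\cap A$, then $s_A(c)\ge s_B(c)>0$ by
Lemma~\ref{key}(a), so $c\in\Ch(A)$. By Lemma~\ref{key}(b),
$|\Ch(A)|=N_A(0)\le N_B(0)=|\Ch(B)|$. The theorem follows from the Fact.
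\end{proof}

\begin{proof}[Proof of Theorem~\ref{twopass}]
Call a candidate \emph{promoted} if she belongs to a population with an unmet
target. As $S$ grows, a candidate can cease to be addable or promoted, but
cannot become so. Hence the two-pass rule always chooses next the
highest-ranked candidate who is both addable and promoted or, if there is none,
the highest-ranked addable candidate. Since each candidate belongs to at most
one population with a positive target, the counting rule does the same, and
Theorem~\ref{main} applies.
\end{proof}

What remains is the standard argument for the result of \citet{hm} and
\citet{as}, which GKNR use by citation. It does not involve populations, and
nothing in it is new.

\begin{proof}[Proof of the Fact]
Each choice function satisfies
\begin{equation}\label{irc}
\Ch(B)\subseteq A\subseteq B\quad\Longrightarrow\quad\Ch(A)=\Ch(B),
\end{equation}
since substitutability gives $\Ch(B)\subseteq\Ch(A)$ and the law of aggregate
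demand forces equality. For a matching $\mu$ that places candidates only in
PMAs that they list, let $D_m(\mu)$ consist of $\mu(m)$ and all candidates who
prefer $m$ to their outcome. Call such a matching \emph{supported} if
$\Ch_m(D_m(\mu))=\mu(m)$ for all $m$. By~\eqref{irc}, a supported matching is
stable.

\emph{The output $\mu$ of DA is supported.} By induction on rounds, the choice
of $m$ from its current applicants equals its choice from all of its applicants
so far. Indeed, by the induction hypothesis and substitutability, the latter
choice contains no one whom $m$ rejected earlier, so~\eqref{irc} applies. In
the last round, the current applicants are $\mu(m)$ and are all chosen, and the
applicants so far are $D_m(\mu)$.

\emph{Every supported matching $\nu$ matches the same candidates as $\mu$.} As
long as no candidate has been rejected in DA by the PMA in which $\nu$ places
her, all applicants to each $m$ lie in $D_m(\nu)$. By substitutability, $m$
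then rejects no member of $\nu(m)$. So no such rejection ever occurs. It
follows that everyone matched by $\nu$ is matched by $\mu$, and that
$D_m(\mu)\subseteq D_m(\nu)$. The law of aggregate demand then gives
$|\mu(m)|\le|\nu(m)|$ for all $m$, so the two sets of matched candidates are
equal.

\emph{DA is strategyproof.} Fix the lists of all candidates other than $c$.
Suppose that a misreport by $c$ yields a matching $\nu$ that places her in a
PMA $m$ that she prefers to her truthful outcome. Let $\lambda$ be the output
when she submits her true list, cut off just after $m$. This run agrees with
the truthful run through the round in which $m$ rejects her, so $\lambda$
leaves her unmatched. Each of $\nu$ and $\lambda$ is supported for the lists
that produced it. Replacing the list of $c$ by $m$ alone only removes her from
sets $D_{m'}$ with $m'\ne m$, from which she was not chosen. By~\eqref{irc},
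both matchings are therefore supported for this one profile of lists. But only
one of them matches $c$, contradicting the previous paragraph.
\end{proof}

\end{document}
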